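\documentclass[11pt,leqno]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-convergence of DSOS and SDSOS hierarchies\\ by a change of sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Josz's theorem that the DSOS, SDSOS, $r$-DSOS and $r$-SDSOS hierarchies do not converge to the minimum of $f=(x_1+x_2-2)^2$ on the unit disk, although the first Lasserre relaxation is exact. Changing the sign of the monomials that are odd in both variables turns a certificate for $f$ into a certificate for $f-4x_1x_2$. At the minimizer, this polynomial is smaller than $f$ by $2$, so the gap is at least $2$. This argument treats the four hierarchies together and uses no moment sequence and no duality. It also sharpens the original result: the $r$-SDSOS gap is exactly $2$ for every $r$.
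\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $f,g_1,\ldots,g_m$ be real polynomials in $x=(x_1,\ldots,x_n)$. We are interested in lower bounds on
\begin{equation}
\label{eq:pop}
\inf_{x\in\mathbb{R}^n}~ f(x) \qquad\text{s.t.}\qquad g_1(x)\geqslant 0,~\ldots,~g_m(x)\geqslant 0 .
\end{equation}
The hierarchy of Lasserre \cite{lasserre} (see also Parrilo \cite{parrilo}) obtains such bounds from sums of squares. By a theorem of Putinar \cite{putinar}, they converge to the infimum when one of the constraints defines a ball. Ahmadi and Majumdar \cite{am} proposed two smaller cones, over which it is cheaper to optimize. A polynomial is a \emph{scaled diagonally-dominant sum of squares} (SDSOS) if it is a sum of binomial squares
\[
(p\,x^\alpha+q\,x^\beta)^2,\qquad p,q\in\mathbb{R},\quad \alpha,\beta\in\mathbb{N}^n,
\]
where $x^\alpha:=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. It is a \emph{diagonally-dominant sum of squares} (DSOS) if one can take $q\in\{0,p,-p\}$ in each square.

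All the relaxations that concern us have a common form. Let $C_d$ denote the sums of squares, the SDSOS polynomials, or the DSOS polynomials, of degree at most $2d$. Fix an integer $r\geqslant0$, and put $w:=(x_1^2+\cdots+x_n^2)^r$, $g_0:=1$ and $k_i:=\lceil \deg(g_i)/2\rceil$. For $d\geqslant\max_i k_i$ with $2d\geqslant\deg(wf)$, the \emph{dual} problem of order $d$ is
\begin{equation}
\label{eq:dual}
\sup_{\lambda,\sigma}~\lambda \qquad\text{s.t.}\qquad w\,(f-\lambda)=\sum_{i=0}^m\sigma_ig_i,\qquad \sigma_i\in C_{d-k_i}.
\end{equation}
We call such an identity a \emph{certificate}. The \emph{primal}, or moment, problem ranges over the linear forms $L$ on polynomials of degree at most $2d$:
\begin{equation}
\label{eq:primal}
\inf_L~L(wf) \qquad\text{s.t.}\qquad L(w)=1,\qquad L(\sigma g_i)\geqslant0\quad(0\leqslant i\leqslant m,~\sigma\in C_{d-k_i}).
\end{equation}
Applying a feasible $L$ to a certificate gives weak duality, $\lambda\leqslant L(wf)$.

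With $r=0$, the three cones give the Lasserre, SDSOS and DSOS hierarchies. With general $r$, the last two give the $r$-SDSOS and $r$-DSOS hierarchies. In matrix terms, the inequalities in \eqref{eq:primal} ask that the quadratic forms of the moment and localizing matrices $\big(L(x^{\alpha+\beta}g_i)\big)_{\alpha,\beta}$ be nonnegative on all vectors (Lasserre), on vectors with at most two nonzero entries (SDSOS), or on those among the latter whose entries lie in $\{0,\pm1\}$ (DSOS).

The following work bears on the convergence of these hierarchies.
\begin{enumerate}
\item Josz \cite{josz} found a convex problem in two variables on which the DSOS and SDSOS hierarchies and their $r$-variants all fail. His proof exhibits an infinite sequence of pseudo-moments and checks that it is feasible at every order.

\item Ahmadi and Majumdar \cite{response} replied that they had not claimed convergence for these particular hierarchies, and that other hierarchies built on their cones do converge. They also derived a nonconvex counterexample, on the sphere in $\mathbb{R}^3$, from an earlier result in \cite{am}.

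\item The analogue of Putinar's theorem fails for sums of nonnegative circuit polynomials \cite[Section~5]{dkw}, \cite{knt}, and therefore for SDSOS polynomials \cite[Corollary~4.4]{kw}. These results use other examples and do not give the gap for the problem of \cite{josz}.

\item Gouveia, Kova\v{c}ec and Saee \cite[Theorem~6.2]{gks} proved that a quadratic form is SDSOS as soon as its product with $w$ is. They do so by passing to the form whose mixed coefficients have all been made nonpositive. A similar normalization of signs underlies the signomial representatives of Murray, Chandrasekaran and Wierman \cite{mcw}.
\end{enumerate}

Our purpose is to prove the whole of Josz's result more simply. We rely on the known fact that the sign of the cross term of a binomial square can be changed freely, and \cite{gks} is the closest earlier use of it that we know. What we add is to treat the change of sign as a linear map that commutes with multiplication by both $w$ and the constraint. It can then be applied to an entire certificate, and one evaluation finishes the argument.

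We state the theorem in Section~\ref{sec:example} and prove it, without appeal to outside results, in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares the proof with the original and extends it to other problems, and Section~\ref{sec:conclusion} sums up.

\section{Counterexample}
\label{sec:example}

The problem of \cite{josz} is
\begin{equation}
\label{eq:example}
\boxed{~\inf_{x\in\mathbb{R}^2}~ f(x):=(x_1+x_2-2)^2 \qquad\text{s.t.}\qquad g(x):=1-x_1^2-x_2^2\geqslant0~}
\end{equation}
The Hessians of $f$ and $-g$ are constant and positive semidefinite, so both polynomials are convex, and even sum-of-squares-convex. The constraint is the unit ball, which gives compactness, Slater's condition and the Archimedean property. Set
\[
a:=1/\sqrt2,\qquad x^*:=(a,a),\qquad f^*:=f(x^*)=6-4\sqrt2 .
\]

\begin{theorem}
\label{thm:main}
Problem \eqref{eq:example} has the unique minimizer $x^*$, and its relaxations behave as follows.
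\begin{enumerate}
\item[\rm(i)] The Lasserre relaxation of order one has primal and dual value $f^*$. Its only primal solution is evaluation at $x^*$. It has a dual solution in which $\sigma_1$ is the Karush--Kuhn--Tucker multiplier $2(\sqrt2-1)$.
\item[\rm(ii)] For every $r\geqslant0$ and every order $d\geqslant r+1$, the $r$-SDSOS relaxation has primal and dual value $f^*-2=4(1-\sqrt2)$, and both are attained.
\item[\rm(iii)] For every $r\geqslant0$ and every order $d\geqslant r+1$, the primal and dual values of the $r$-DSOS relaxation are at most $f^*-2$.
\end{enumerate}
In particular, none of the DSOS, SDSOS, $r$-DSOS and $r$-SDSOS hierarchies converges to $f^*$.
\end{theorem}

This is the result of \cite{josz}, except that for $r\geqslant1$ the upper bound stated there is $0$ rather than $4(1-\sqrt2)$. The condition $d\geqslant r+1$ only says that $2d\geqslant\deg(wf)$.

\section{Proof}
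\label{sec:proof}

\paragraph{Lower bounds.}
We use the two certificates of \cite{josz}, regrouped around the tangent to the disk at $x^*$. Let
\begin{equation}
\label{eq:tangent}
t:=\sqrt2-x_1-x_2=a\left[(x_1-a)^2+(x_2-a)^2+g\right].
\end{equation}
Expanding $f$ as $(t+2-\sqrt2)^2$ and as $(x_1+x_2)^2-4(x_1+x_2)+4$ gives
\begin{align}
f-f^*&=t^2+2(2-\sqrt2)\,t, \label{eq:sos}\\
f-(f^*-2)&=(x_1+x_2)^2+4\,t. \label{eq:sdsos}
\end{align}
In each line, substitute \eqref{eq:tangent} for the last $t$.

Then \eqref{eq:sos} is a Lasserre certificate of order one with $\sigma_1=2(\sqrt2-1)$. Its squares vanish simultaneously at $x^*$ and nowhere else. Hence $x^*$ is the unique minimizer, and $\nabla f(x^*)=\sigma_1\nabla g(x^*)$. Evaluation at $x^*$ is primal feasible with value $f^*$, so it is optimal. By the certificate, every optimal $L$ satisfies $L((x_i-a)^2)=0$ for $i=1,2$. By the Cauchy--Schwarz inequality, $L$ then vanishes on $(x_i-a)u$ for every affine $u$, so it is evaluation at $x^*$. This proves (i).

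Likewise, \eqref{eq:sdsos} is an SDSOS certificate of order one. Multiply it by $w$, which is a sum of squares of single terms. This shows that $\lambda=f^*-2$ is feasible for the $r$-SDSOS relaxation of every order $d\geqslant r+1$.

\paragraph{Upper bound.}
For a polynomial $u$, let $\tau(u)$ be obtained by changing the sign of every term that is odd in both $x_1$ and $x_2$. Thus $\tau(f)=f-4x_1x_2$. The linear map $\tau$ has two properties.
\begin{enumerate}
\item[(a)] If $\sigma$ is SDSOS, then so is $\tau(\sigma)$. Indeed, only the cross term of $(px^\alpha+qx^\beta)^2$ can change sign, so its image is $(px^\alpha\pm qx^\beta)^2$.
\item[(b)] If $h$ is a polynomial in $x_1^2$ and $x_2^2$, such as $w$ or $g$, then $\tau(hu)=h\,\tau(u)$. Indeed, multiplying by $x_i^2$ does not change the parity of any exponent.
\end{enumerate}
Let $w\,(f-\lambda)=\sigma_0+\sigma_1g$ be an $r$-DSOS or $r$-SDSOS certificate of any order. Applying $\tau$ gives
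\[
w\,(f-4x_1x_2-\lambda)=\tau(\sigma_0)+\tau(\sigma_1)\,g .
\]
At $x^*$ we have $w=1$, $g=0$ and $4x_1x_2=2$. Therefore
\[
f^*-2-\lambda=\tau(\sigma_0)(x^*)\geqslant0 .
\]
This proves (ii) and (iii) for the dual problems. For the primal problems, (a) and (b) show that $L(u):=\tau(u)(x^*)$ is feasible with value $f^*-2$. In the $r$-SDSOS case it is optimal by weak duality. \qed

\section{Discussion}
\label{sec:discussion}

We begin with the consequence for Putinar's theorem. Since $f^*-2<0$, the value $\lambda=0$ is never feasible. So although $f$ is positive on the disk, no product $(x_1^2+x_2^2)^rf$ can be written as $\sigma_0+\sigma_1g$ with $\sigma_0$ SDSOS. This holds even if $\sigma_1$ is an arbitrary polynomial, because the upper bound used nothing about $\sigma_1$.

Next, we compare the two proofs of non-convergence. The one in \cite{josz} starts from the sequence
\[
y_\alpha=\frac{1+(-1)^{\alpha_1}+(-1)^{\alpha_2}-(-1)^{\alpha_1+\alpha_2}}{2\sqrt{2^{\alpha_1+\alpha_2}}} .
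\]
It computes the objective value of $y$, checks the $2\times2$ principal submatrices of its moment matrix, and checks a recurrence that takes care of the localizing matrix. It returns to certificates by duality, and treats $r\geqslant1$ separately by a binomial expansion. In Section~\ref{sec:proof}, observations (a) and (b) replace all these steps, and no sequence has to be found beforehand. The sequence comes out of the argument instead, since $y_\alpha=\tau(x^\alpha)(x^*)$. It is the image of the moments of the true minimizer under a symmetry of the relaxation. The size of the gap is also explained: it is the value of $f-\tau(f)=4x_1x_2$ at $x^*$.

Finally, the argument is not tied to the disk. For a polynomial $f$ in $n$ variables and $\varepsilon\in\{0,1\}^n$, let $f_{[\varepsilon]}$ be the sum of the terms of $f$ whose exponent is congruent to $\varepsilon$ modulo $2$.

\begin{proposition}
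Suppose that the constraints of \eqref{eq:pop} are polynomials in $x_1^2,\ldots,x_n^2$. If $\lambda$ has an $r$-SDSOS certificate, for some $r$ and some order, then every feasible point $z\neq0$ satisfies
\[
\lambda\leqslant f_{[0]}(z)-\sum_{\varepsilon\neq0}\big|f_{[\varepsilon]}(z)\big| .
\]
\end{proposition}

\begin{proof}
For $\varepsilon\neq0$, choose $s_\varepsilon=\pm1$ with $s_\varepsilon f_{[\varepsilon]}(z)\leqslant0$. The map $\tau(u):=u_{[0]}+\sum_{\varepsilon\neq0}s_\varepsilon u_{[\varepsilon]}$ satisfies (a) and (b) in $n$ variables, for the same reasons as before. Applying it to the certificate and evaluating at $z$ gives $w(z)\,(\tau(f)(z)-\lambda)\geqslant0$, where $w(z)>0$.
\end{proof}

For example, take $f=(x_1+x_2+x_3)^2$ on the unit sphere, where the minimum is $0$. The point $z=(1,1,1)/\sqrt3$ gives $\lambda\leqslant1-3\cdot\frac23=-1$, which is the bound in \cite[Section~2.2]{response}.

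\section{Conclusion}
\label{sec:conclusion}

On the disk, the DSOS and SDSOS hierarchies, with or without the multiplier $(x_1^2+x_2^2)^r$, cannot detect the sign of the term $2x_1x_2$ in $(x_1+x_2-2)^2$. Any bound they certify must hold for both signs, and this accounts for the entire SDSOS gap in Josz's counterexample.

\end{document}
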